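# How Large Must a Hidden Cause Be? Treewidth and Latent Variable Representations of Mixed Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian bi-directed graph model is usually read as the margin of a model with hidden common causes. We ask how many observed nodes a single cause must affect for this reading to be valid. The causes are independent, but their number, distributions and mechanisms are unrestricted. On a graph of treewidth $w$, causes with $w+1$ children are known to generate the whole model. We show that sufficiently small causes fail completely: the model contains distributions at total variation distance arbitrarily close to one from everything they can generate.

For vector-valued nodes of large enough dimension, this happens on every graph with up to $w$ children, so the threshold is exactly $w+1$. For scalar nodes it happens up to order $w^{1/10}$ on all graphs, order $w$ on graphs excluding a fixed minor, and order $m/\log^2 m$ on graphs with $m$ vertices and treewidth linear in $m$. Hence causes of bounded size suffice for a family of graphs if and only if it has bounded treewidth. The scalar bounds also apply to the block size of any semidefinite representation of the model's closed covariance cone. These constructions place no bound on the condition number. We separately give Gaussian and probit models, of bounded degree and bounded condition number, whose exact representation needs a cause with polynomially many children.

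**Keywords:** graphical models, latent variable models, covariance graphs, treewidth, factor width

## 1. Contribution

Mixed graphs let a modeler record that two variables are confounded without describing the confounder. In the Gaussian case, each bi-directed edge carries a free covariance and each missing edge a zero. Silva and Ghahramani (2009) developed Bayesian inference directly in this parameterization. Their point of comparison was the practice of replacing each bi-directed edge by an "ancillary" latent variable with two children. One argument for the direct approach is that the ancillary construction misses some covariance matrices.

The strength of that argument depends on how hard the defect is to repair. Consider sensors on an $n\times n$ lattice, whose errors are Gaussian and correlated only between neighbors. The obvious explanation is that each disturbance reaches a few nearby sensors. If disturbances shared by two sensors do not give every admissible covariance matrix, we might allow ten, make them non-Gaussian, or let them act non-linearly. On a ring of sensors, three are already enough.

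On the lattice, no such repair works. Unless a single disturbance may reach at least $\lfloor n/2\rfloor$ sensors, some distributions of the model are almost singular to every distribution that the disturbances can produce.

The contribution of this paper is to show that the required size of hidden causes is governed by treewidth. Let the graph have $m$ vertices and treewidth $w$. Causes with $w+1$ children always suffice. We prove that the worst-case total variation error equals one when the number of children is below the following values.

| Nodes | Graphs | Lower bound on the threshold |
|---|---|---|
| vectors of dimension at least $2^m$ | all | $w+1$ (exact) |
| scalars | all | $c\,w^{1/10}$ |
| scalars | excluding a fixed minor $K$, for example planar | $c_K\,w$ |
| scalars | $w\ge\gamma m$ | $c_\gamma\, m/\log^2 m$ |

Bounded-degree expanders fall in the last row. Their models have $O(m)$ parameters, yet some members need a nearly global cause. We also show that some need order $m^2/\log^4 m$ non-zero loadings in any linear Gaussian factor model.

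Section 2 gives definitions and earlier work. Section 3 develops the main tools and treats vector-valued nodes. Section 4 treats scalar nodes. Section 5 gives the consequences for sparse factorizations and semidefinite programming. Section 6 covers well-conditioned models, including the probit case. Longer proofs are in Appendix A.

## 2. Basics of Bi-directed Models, Hidden Causes and Related Work

This section defines the two classes of distributions to be compared and reviews what is known about their relation.

### 2.1 Notation and Terminology

Let $G$ be a bi-directed graph on a set $V$ of $m$ vertices. A symmetric matrix has *pattern* $G$ if its entries vanish at all pairs of distinct non-adjacent vertices. The cone of positive definite matrices with pattern $G$ is $M^+(G)$. The model consists of the distributions $N(0,\Sigma)$ with $\Sigma\in M^+(G)$. In a mixed graph that also has directed edges, this is the model for the error terms.

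When each node is a vector of dimension $r$, the cone is $M^+(G^{(r)})$. The graph $G^{(r)}$ replaces each vertex by a clique of $r$ coordinates and completely joins the cliques of adjacent vertices.

To *eliminate* a vertex is to join its neighbors pairwise and then delete it. The treewidth $\mathrm{tw}(G)$ is the least $w$ such that all vertices can be eliminated in turn, each having at most $w$ neighbors at its turn.

A graph $F$ is a *minor* of $G$ if there are disjoint non-empty connected *branch sets* $V_i\subseteq V$, one for each vertex of $F$, with an edge between $V_i$ and $V_j$ whenever $ij$ is an edge of $F$. Total variation distance, $d_{TV}$, takes values in $[0,1]$.

### 2.2 Hidden Causes of Bounded Width

For $k\ge1$, let $\mathcal L_k$ be the set of distributions of vectors of the form

$$Y_v=f_v(Z_S: S\ni v),\qquad v\in V. \tag{1}$$

Here $S$ ranges over the non-empty subsets of $V$ with at most $k$ elements. The $Z_S$ are independent random elements of arbitrary measurable spaces, and the $f_v$ are measurable. We call (1) a representation of *width* $k$.

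Causes with the same children can be merged, so (1) places no limit on their number. The sets $S$ need not be cliques of $G$, or even connected. The class includes the margin of any recursive structural equation model with independent errors in which every node has at most $k$ observed descendants, counting itself.

The worst-case error of width $k$ is

$$e_k(G)=\sup_{\Sigma\in M^+(G)}\ \inf_{Q\in\mathcal L_k} d_{TV}\big(N(0,\Sigma),Q\big).$$

We write $e_k^{(r)}(G)$ for the same quantity with nodes of dimension $r$. Width still counts nodes, not coordinates. The following upper bound is classical sparse elimination.

**Proposition 1** *Every $\Sigma\in M^+(G^{(r)})$ is a sum of positive semidefinite matrices, each supported on at most $\mathrm{tw}(G)+1$ nodes. Hence $N(0,\Sigma)\in\mathcal L_k$ for all $k\ge \mathrm{tw}(G)+1$.*

**Proof:** Let $v$ be the first vertex of an optimal elimination order. The matrix $\Sigma_{\cdot v}\Sigma_{vv}^{-1}\Sigma_{v\cdot}$ is positive semidefinite and supported on $v$ and its neighbors. Subtracting it leaves a positive definite matrix on the other nodes, with the pattern of the graph after elimination. Repeat, and take one independent Gaussian cause for each summand. ∎

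### 2.3 Completeness of Latent Parameterizations

Richardson and Spirtes (2002, Section 8.6) discuss the constraints introduced by using one latent variable per edge. Barber (2008) attaches latent variables to cliques. Drton and Yu (2010) show that the clique parameterization is complete exactly for chordal graphs, in line with the decomposition theorem of Agler et al. (1988). These results concern causes supported on cliques. They leave open whether slightly larger causes restore completeness, as they do for cycles.

For linear Gaussian causes, the least width of an exact representation is the *factor width* of $\Sigma$ (Boman et al., 2005). Johnston et al. (2024) bound it from above for chordal patterns. Kela et al. (2020) show that the covariance matrix of a non-linear model (1) admits the same kind of decomposition. That is a test for exact representability. It does not by itself give a bound in total variation.

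The closest precedent for our method is Colin de Verdière (1998), who relates the nullity of positive semidefinite matrices with pattern $G$ to minors and treewidth. The use of penalties for contraction, and of triangular grids, follows his work. To our knowledge, the lower bounds on hidden causes and on semidefinite representations given here are new.

## 3. Gaussian Models that Small Causes Cannot Imitate

The plan is to find linear statistics of $Y$ that fluctuate almost entirely along one direction. We arrange that changing a few nodes cannot move the statistics in that direction. No individual small cause can then account for the fluctuation.

### 3.1 Imposing Linear Constraints

Call a subspace $W\subseteq\mathbb R^V$ *local* if it is the solution set of equations $b_j^Tx=0$, with each $b_j$ supported on a clique of $G$.

**Lemma 2** *Let $W$ be local. Let $D$ be a symmetric matrix with pattern $G$ whose quadratic form is positive definite on $W$. Then some $\Sigma\in M^+(G)$ has the same quadratic form as $D$ on $W$.*

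**Proof:** The matrix $P=\sum_j b_jb_j^T$ has pattern $G$ and kernel $W$. We claim that $D+\tau P$ is positive definite for some $\tau>0$, which is Finsler's lemma. Otherwise there are unit vectors $x_\tau$ with $x_\tau^T(D+\tau P)x_\tau\le0$ for $\tau=1,2,\dots$. A limit point $x$ satisfies $x^TPx=0$ and $x^TDx\le0$, a contradiction. ∎

The matrix $D$ may be indefinite outside $W$. This freedom is the source of all the examples in Sections 3 to 5.

**Lemma 3** *Let $F$ be a minor of $G$, and let $E$ be the matrix whose columns are the indicator vectors of the branch sets. Every $\Omega\in M^+(F)$ equals $E^T\Sigma E$ for some $\Sigma\in M^+(G)$.*

**Proof:** Place $\Omega_{ii}$ at one vertex of $V_i$. For each edge $ij$ of $F$, place $\Omega_{ij}$ symmetrically on one edge between $V_i$ and $V_j$. This gives a matrix $D$ with pattern $G$ and $E^TDE=\Omega$. The column space of $E$ is local: it is defined by $x_u=x_v$ on edges inside branch sets and by $x_v=0$ outside them. Apply Lemma 2. ∎

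### 3.2 From Linear Algebra to Total Variation

Let $A$ be a matrix with one row for each coordinate of $Y$. For $S\subseteq V$, let $R_S$ be the span of the rows belonging to nodes in $S$. Changing $Y$ only on $S$ changes $A^TY$ by an element of $R_S$.

**Lemma 4** *Let $k\ge 1$, and let $u$ be a vector such that*

1. *$u\notin R_S$ whenever $|S|\le k$;*
2. *$uu^T$ is a limit of matrices $A^T\Sigma A$ with $\Sigma\in M^+(G^{(r)})$.*

*For every $\eta\in(0,1)$ there is then a non-empty open set of $\Sigma\in M^+(G^{(r)})$ on which $d_{TV}(N(0,\Sigma),Q)>1-\eta$ for all $Q\in\mathcal L_k$. In particular, $e_k^{(r)}(G)=1$.*

The proof is in Appendix A. It resamples the causes one at a time and makes no moment assumptions on $Q$.

### 3.3 Vector-Valued Nodes

A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge. Seymour and Thomas (1993) proved that every graph has a bramble such that each set of at most $\mathrm{tw}(G)$ vertices is disjoint from some member. Atserias et al. (2007) use brambles to locate the limits of local consistency in constraint satisfaction. They suit the present problem because pairwise contact is all that a covariance matrix needs.

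**Theorem 5** *For every graph $G$ on $m$ vertices and every $r\ge2^m$,*

$$e_k^{(r)}(G)=\begin{cases}1,&1\le k\le \mathrm{tw}(G),\\ 0,&k\ge \mathrm{tw}(G)+1.\end{cases}$$

**Proof:** The second case is Proposition 1. For the first, let $B_1,\dots,B_n$ be a bramble as above, so that $n\le 2^m\le r$. In $G^{(r)}$, let $V_i$ consist of the $i$-th coordinates of the nodes in $B_i$. These sets are disjoint, connected and pairwise adjacent, so they are the branch sets of a complete minor.

Let $A$ be their indicator matrix. By Lemma 3, every positive definite $n\times n$ matrix has the form $A^T\Sigma A$. Thus $u=(1,\dots,1)^T$ satisfies condition 2 of Lemma 4. If $|S|\le\mathrm{tw}(G)$, then $S$ misses some $B_i$, and every vector of $R_S$ has $i$-th entry zero. Condition 1 follows. ∎

### 3.4 Remarks

The sets supplied by Lemma 4 are open. They therefore have positive probability under any prior with a positive density on the cone, such as the $G$-Inverse Wishart prior of Silva and Ghahramani (2009). We do not estimate that probability.

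## 4. Scalar Nodes

The members of a bramble overlap, and the preceding proof gave each one its own coordinate. With scalar nodes this is impossible. Complete minors are no substitute, since a planar graph has no complete minor on five vertices. We instead use local subspaces to carry out linear computations inside the graph.

### 4.1 The Hankel Number

An $h\times h$ matrix is *Hankel* if it has the form $H(y)=(y_{i+j})_{0\le i,j<h}$ for some $y\in\mathbb R^{2h-1}$. Define $h(G)$ as the largest $h$ for which there is an $m\times h$ matrix $A$ with

$$\{A^T\Sigma A:\Sigma\in M^+(G)\}\ \supseteq\ \{\text{positive definite } h\times h \text{ Hankel matrices}\}. \tag{2}$$

Clearly $1\le h(G)\le m$. Put $u(z)=(1,z,\dots,z^{h-1})^T$. We will use two facts repeatedly.

- The matrix $u(z)u(z)^T$ is Hankel. Adding $\varepsilon H_0$, where $H_0$ is a fixed positive definite Hankel matrix such as the Hilbert matrix, makes it positive definite.
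- A proper subspace of $\mathbb R^h$ contains $u(z)$ for only finitely many $z$, because a non-zero polynomial has finitely many roots.

**Lemma 6** *If $F$ is a minor of $G$, then $h(F)\le h(G)$. Moreover, $e_k(G)=1$ for $1\le k<h(G)$.*

**Proof:** If $A$ satisfies (2) for $F$, then $EA$ satisfies it for $G$, by Lemma 3. For the second claim, take $A$ as in (2). The finitely many spaces $R_S$ with $|S|\le k$ are proper, so some $u(z)$ avoids them all. Apply Lemma 4. ∎

### 4.2 Triangular Grids

The triangular grid $T_n$ has vertices $(i,j)$ with $1\le i\le j\le n$. Its edges are those of the triangles $\{(i,j),(i,j-1),(i+1,j)\}$ for $i<j$.

**Lemma 7** *We have $h(T_n)\ge n$, and $T_n$ is a minor of the $2n\times2n$ square grid.*

**Proof:** For $c\in\mathbb R^n$, define $x=Ac$ by

$$x_{ii}=c_i,\qquad x_{ij}=x_{i,j-1}+x_{i+1,j}\quad(i<j).$$

The second set of equations defines the column space of $A$, which is therefore local. For $i<j$, the value $x_{ij}$ is a combination of $c_i,\dots,c_j$ in which $c_i$ and $c_j$ have coefficient one. So $x_{ij}^2$ equals $2c_ic_j$ plus multiples of monomials $c_ac_b$ with $|b-a|<j-i$.

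By induction on $j-i$, the squares $x_{ij}^2$ span all quadratic forms in $c$. Every positive definite $n\times n$ matrix is thus $A^TDA$ for a diagonal $D$, and Lemma 2 gives (2).

For the minor, assign to $(i,j)$ the two grid points in row $j-i+1$ and columns $i+j-1$ and $i+j$. These pairs are disjoint, and the three pairs of each triangle are mutually adjacent. ∎

### 4.3 Fast Polynomial Evaluation

The last proof produces every positive definite $n\times n$ matrix. Any such argument needs $n(n+1)/2$ parameters, so on graphs of bounded degree it cannot go beyond order $\sqrt m$. Hankel matrices have only $2h-1$ parameters, and this lets us pass that barrier.

Identify $c\in\mathbb R^h$ with the polynomial $p(x)=\sum_{i<h}c_ix^i$. Then $c^TH(y)c$ is a linear functional of $p^2$, which has degree at most $2h-2$. By interpolation, for any set $X$ of $2h$ real points there are weights $\lambda_x$, of either sign, such that

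$$c^TH(y)c=\sum_{x\in X}\lambda_x\,p(x)^2\qquad\text{for all }c. \tag{3}$$

It remains to compute the values $p(x)$ on a small sparse graph. Identity (3) is the multiplicative property of polynomial secret sharing (Ben-Or et al., 1988). Hiding a generic evaluation from the wires of a fast transform is an idea from leakage-resilient computation (Goudarzi et al., 2018).

**Lemma 8** *For every $t\ge1$ there is a graph $F_t$ with $2^{t+1}(t+1)$ vertices, maximum degree at most five and treewidth less than $2^{t+2}$, such that $h(F_t)\ge2^t$.*

**Proof:** Let $h=2^t$. Put $X_0=\{0\}$ and $X_{j+1}=\{x: x^2-2\in X_j\}$. By induction, $X_j$ consists of $2^j$ points of $(-2,2)$.

Start from $p_\emptyset=p$, of degree less than $h$. For binary strings $s$ of length less than $t$, split into even and odd parts:

$$p_s(x)=p_{s0}(x^2-2)+x\,p_{s1}(x^2-2). \tag{4}$$

If $s$ has length $t-j$, then $p_s$ has degree less than $2^j$.

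For $0\le j\le t$, level $j$ of $F_t$ consists of the $2h$ pairs $(s,x)$ with $s\in\{0,1\}^{t-j}$ and $x\in X_{j+1}$. For $j\ge1$, join $(s,x)$, $(s0,x^2-2)$ and $(s1,x^2-2)$ in a triangle. At level zero, join the two vertices with the same $s$.

A vertex has at most two neighbors in each adjacent level. It has at most one in its own level, or two at level zero. So the degree is at most five. Eliminating level by level involves only two levels at a time, so the treewidth is less than $4h$.

Let $Ac$ have entry $p_s(x)$ at vertex $(s,x)$. The map $A$ is injective, because level $t$ lists $2h$ values of $p$. Its image satisfies (4) on the triangles and equality on the edges joining level-zero vertices with the same $s$. Any solution of these equations is determined by $h$ values at level zero. The solution space therefore equals the image of $A$, which is consequently local.

By (3) with $X=X_{t+1}$, every Hankel matrix is $A^TDA$ for a diagonal $D$. Lemma 2 gives (2). ∎

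### 4.4 General Graphs

To transfer these constructions we use three results on minors.

- **(M1)** Treewidth at least $C g^9\log^C g$, for an absolute constant $C$, forces a $g\times g$ grid minor for $g\ge2$ (Chuzhoy and Tan, 2021).
- **(M2)** For each fixed graph $K$, a graph of treewidth $w$ with no $K$ minor has a square grid minor of side $\Omega_K(w)$ (Demaine and Hajiaghayi, 2008).
- **(M3)** Call an $n$-vertex graph an $\alpha$-expander if every set $U$ of at most $n/2$ vertices has at least $\alpha|U|$ neighbors outside $U$. For each $\alpha>0$ there is $c>0$ such that, for large $n$, every such graph contains as a minor every graph with at most $cn/\log n$ vertices and edges. This is due to Krivelevich and Nenadov; see Krivelevich (2019).

The results of this section combine as follows.

**Theorem 9** *Let $G$ have $m\ge2$ scalar nodes and treewidth $w$. Then $e_k(G)=0$ for $k\ge w+1$, and $e_k(G)=1$ for $1\le k<h(G)$. With positive constants that depend only on their subscripts:*

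1. *$h(G)\ge c\,w^{1/10}$;*
2. *$h(G)\ge c_K\,w$ if $G$ has no $K$ minor;*
3. *$h(G)\ge c_\gamma\,m/\log^2m$ if $w\ge\gamma m$, where $\gamma>0$;*
4. *$h(G)=w+1=n$ if $G=T_n$ with $n\ge3$;*
5. *$h(G)\ge\max\{w/4,\ m/(2\log_2m)\}$ if $G=F_t$.*

The proof is in Appendix A. Part 1 and Proposition 1 give a complete qualitative answer.

**Corollary 10** *For a family of graphs with scalar nodes, the following are equivalent:*

1. *the family has bounded treewidth;*
2. *for some $k$, every distribution in the Gaussian model of every member has a linear Gaussian representation of width $k$;*
3. *for some $k$, every member $G$ has $e_k(G)<1$.*

### 4.5 Remarks

For general graphs with scalar nodes, our upper and lower bounds are only polynomially related. We do not know whether $w+1$ is always the least width that gives exact representations. Any improvement of (M1) improves part 1.

Width counts observed descendants. A deep network can have few edges and large width, and Theorem 9 does not rule out such networks.

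## 5. Scaling Up: Factorizations and Semidefinite Blocks

Two common ways to exploit sparsity are to factorize $\Sigma$ and to split the positivity constraint into small pieces. The Hankel number limits both. Proofs for this section are in Appendix A.

### 5.1 Factorizations

Lipton et al. (1979) showed that some sparse patterns force a quadratic number of entries in the Cholesky factor, under every ordering. A factor model $Y=\Lambda Z$ with standard Gaussian $Z$ has much more freedom. The matrix $\Lambda$ can have any number of columns, and their contributions can cancel.

**Theorem 11** *For every $G$ and $\eta\in(0,1)$ there is $\Sigma\in M^+(G)$ with the following property. Every matrix $\Lambda$ such that*

$$d_{TV}\big(N(0,\Sigma),N(0,\Lambda\Lambda^T)\big)\le1-\eta$$

*has more than $h(G)^2/4$ non-zero entries.*

On $F_t$, the bi-directed model has at most $7m/2$ parameters, while the theorem requires more than $m^2/(16\log_2^2m)$ loadings. On graphs with $w\ge\gamma m$ it requires order $m^2/\log^4m$.

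### 5.2 Semidefinite Blocks

A convex set has a *representation with blocks of size $k$* if it is a linear image of the solution set of finitely many linear matrix inequalities, each of order at most $k$. Any number of auxiliary variables is allowed.

Chordal conversion represents the closure of $M^+(G)$ with blocks of size $\mathrm{tw}(G)+1$, and is a standard method in sparse semidefinite programming (Vandenberghe and Andersen, 2015). A different choice of auxiliary variables could conceivably give much smaller blocks.

**Theorem 12** *Every such representation of the closure of $M^+(G)$ has a block of size at least $h(G)$.*

Blocks of bounded size therefore suffice for a family of sparsity patterns if and only if its treewidth is bounded. The block size $\mathrm{tw}(G)+1$ is optimal up to a constant factor on planar graphs, and up to a factor $O(\log^2m)$ on graphs of linear treewidth.

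## 6. Well-Conditioned Models and the Probit Case

Lemma 4 uses matrices that are nearly singular after normalization. We now show that, for exact representation, large causes are also needed far from singularity.

Let $G$ be $d$-regular with adjacency matrix $\mathrm{Adj}$, and give every edge the same correlation $\theta$. If $0\le\theta\le1/d$, ancillary latent variables suffice, because

$$I+\theta\,\mathrm{Adj}=(1-\theta d)I+\theta\sum_{u\leftrightarrow v}(\mathbf e_u+\mathbf e_v)(\mathbf e_u+\mathbf e_v)^T .$$

Past this point, the required width grows exponentially with the length of the shortest cycle.

**Theorem 13** *Let $G$ be $d$-regular with no cycle of length at most $2L$, where $L\ge1$ is an integer. Let $Y$ be any random vector with covariance matrix $I+\theta\,\mathrm{Adj}$, where $\theta>1/d$. If $Y$ has a representation of width $k$, then*

$$k\ge\frac{(\theta d)^{L/4}}{2L}.$$

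The proof is in Appendix A. Its test matrix, with alternating and geometrically decaying entries, is adapted from integrality gap constructions for maximum cut (Charikar et al., 2009).

Lubotzky et al. (1988) construct infinitely many 14-regular graphs with girth at least $\frac23\log_{13}m$ and least eigenvalue at least $-2\sqrt{13}$. On these graphs, $\Sigma=I+\mathrm{Adj}/8$ has eigenvalues in $[1-\sqrt{13}/4,\,11/4]$, so its condition number is below 28. Here $\theta d=7/4$. For large $m$, every representation of $N(0,\Sigma)$ thus has width at least $m^{c}$, with $c>0$ an absolute constant.

Now take the binary probit model $Y_v=\mathrm{sign}(Y_v^*)$, with $Y^*\sim N(0,\Sigma)$. Its covariance matrix is $I+\theta'\mathrm{Adj}$ with $\theta'=(2/\pi)\arcsin(1/8)$. Since $14\theta'>1.1$, the same conclusion holds with a smaller $c$.

## 7. Conclusion

The incompleteness of ancillary latent variables cannot in general be repaired by making them moderately larger, more numerous, non-Gaussian or non-linear. Causes of bounded size cover the Gaussian models of a family of graphs exactly when that family has bounded treewidth. A sparse bi-directed graph can thus describe, with few parameters, dependence whose explanation by independent causes is necessarily far from local. This supports placing priors directly on $M^+(G)$. It also means that a sparse fitted graph does not by itself show that the confounders are local.

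Several questions remain:

- **scalar nodes:** is $h(G)$ within a polylogarithmic factor of $\mathrm{tw}(G)$ on every graph?
- **conditioning:** what is the largest width required at a given degree and condition number? Theorem 13 gives a polynomial lower bound with a small exponent.
- **deep networks:** how many edges does a linear Gaussian DAG with hidden nodes need in order to generate a given sparse covariance matrix? Theorem 11 covers one hidden layer.

## Appendix A. Proofs

**Proof of Lemma 4:** Rescale so that $\|u\|=1$, and let $\Pi=I-uu^T$. Let $J$ be the number of sets $S$ in (1), and let $\rho>0$ be the least distance from $u$ to the corresponding spaces $R_S$. Write $X=A^TY$ and $\xi=u^TX$. Choose $\delta>0$ so that

$$2J\delta/\rho<(\eta/2)^{2^J}. \tag{5}$$

Consider those $\Sigma$ for which, under $P=N(0,\Sigma)$,

$$\mathrm{Var}(\xi)>1/2,\qquad \mathbb E\|\Pi X\|^2<\eta\delta^2/2.$$

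This set is open, and it is non-empty by condition 2. On it, Markov's inequality gives $P(\|\Pi X\|>\delta)\le\eta/2$.

Suppose that $Q\in\mathcal L_k$ and $d_{TV}(P,Q)\le1-\eta$. The common part $\nu=\min(P,Q)$ then has mass at least $\eta$. Define

$$\phi=\frac{d\nu}{dQ}\cdot\mathbf 1\{\|\Pi X\|\le\delta\}.$$

We have $0\le\phi\le1$ and $\mathbb E_Q\phi\ge\eta/2$. Also, the measure $\phi\,dQ$ is at most $P$. Through (1), regard $\phi$, $X$ and $\xi$ as functions of the causes $Z$.

Take independent copies $Z^0$ and $Z^1$ of all the causes. For $\omega\in\{0,1\}^J$, let $Z^\omega$ take cause $S$ from copy $\omega_S$. The standard box inequality states that

$$\mathbb E\prod_{\omega}\phi(Z^\omega)\ \ge\ (\mathbb E\phi)^{2^J}\ \ge\ (\eta/2)^{2^J}. \tag{6}$$

To verify it, condition on both copies of the first $J-1$ causes. The conditional expectation is a square. By Cauchy–Schwarz, the left side is at least the square of the expected product over $\{0,1\}^{J-1}$, with a single copy of the last cause. Apply the induction hypothesis conditionally on that cause, and then Jensen's inequality.

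If the product in (6) is positive, then $\|\Pi X(Z^\omega)\|\le\delta$ for every $\omega$. Suppose $\omega$ and $\omega'$ differ only at $S$. Then $X(Z^\omega)-X(Z^{\omega'})$ belongs to $R_S$, and it lies within $2\delta$ of $(\xi(Z^\omega)-\xi(Z^{\omega'}))u$. Therefore

$$|\xi(Z^\omega)-\xi(Z^{\omega'})|\le2\delta/\rho.$$

Changing the causes one at a time gives $|\xi(Z^0)-\xi(Z^1)|\le2J\delta/\rho$. The left side of (6) is consequently at most

$$\mathbb E\Big[\phi(Z^0)\phi(Z^1)\,\mathbf 1\{|\xi(Z^0)-\xi(Z^1)|\le2J\delta/\rho\}\Big]\le(P\otimes P)\big(|\xi-\xi'|\le2J\delta/\rho\big).$$

Under $P\otimes P$, the difference $\xi-\xi'$ is Gaussian with variance greater than one, so its density is below $1/2$. The last probability is at most $2J\delta/\rho$. Together with (6), this contradicts (5). ∎

**Proof of Theorem 9:** The values of $e_k(G)$ come from Proposition 1 and Lemma 6. Together they imply $h(G)\le w+1$.

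If $G$ has a $g\times g$ grid minor, Lemmas 6 and 7 give $h(G)\ge\max\{1,\lfloor g/2\rfloor\}\ge g/3$. Parts 1 and 2 follow from (M1) and (M2).

For part 3, put $\alpha=\gamma/2$. We recall why $G$ has an induced $\alpha$-expander on more than $\alpha m$ vertices. Suppose it has none. We show by induction that

$$\mathrm{tw}(G[V'])+1\le\alpha m+\alpha|V'|\qquad\text{for all }V'\subseteq V.$$

This is immediate when $|V'|\le\alpha m$. Otherwise there is a non-empty $U\subset V'$, with $|U|\le|V'|/2$, whose outside neighborhood in $G[V']$ has fewer than $\alpha|U|$ vertices. Deleting that neighborhood leaves two mutually non-adjacent parts, each with at most $|V'|-|U|$ vertices. Restoring a vertex increases treewidth by at most one, so

$$\mathrm{tw}(G[V'])+1\le\alpha|U|+\alpha m+\alpha(|V'|-|U|),$$

as required. Taking $V'=V$ gives $w+1\le\gamma m$, a contradiction.

The graph $F_t$ has at most $7\cdot2^t(t+1)$ vertices and edges in total. For large $m$, (M3) shows that it is a minor of the expander for some $t$ with $2^t\ge c_\gamma m/\log^2m$. Apply Lemmas 6 and 8. Small $m$ are covered by decreasing $c_\gamma$, since $h(G)\ge1$.

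For part 4, first eliminate the corners $(1,1)$ and $(n,n)$, each of which has two mutually adjacent neighbors. Then proceed through the rows $j-i=0,1,\dots$, in increasing order of $i$. At its turn, $(i,i)$ has $i$ neighbors in the next row, and one in its own row if $i<n-1$. In a later row of length $q\le n-1$, the $i$-th vertex has at most $q-i$ neighbors in its own row and at most $i$ in the next. Hence $w\le n-1$, and $n\le h(T_n)\le w+1\le n$.

Part 5 follows from Lemma 8, because $t+1\le\log_2m$. ∎

**Proof of Theorem 11:** Let $h=h(G)$, take $A$ as in (2), and put $q=\lceil h/2\rceil$. Choose $z_1,\dots,z_q$ in turn so that

$$u(z_i)\notin R_S+\mathrm{span}\{u(z_1),\dots,u(z_{i-1})\}\qquad\text{whenever }|S|\le h-q.$$

This is possible because these finitely many spaces are proper. The span $U$ of the $u(z_i)$ has dimension $q$, and $U\cap R_S=\{0\}$ whenever $|S|\le h-q$. Put $C=\sum_iu(z_i)u(z_i)^T$. By (2), there are $\Sigma_n\in M^+(G)$ with $A^T\Sigma_nA=C+H_0/n$.

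Suppose each $\Sigma_n$ has an approximation $\Lambda_n$ as in the statement, with at most $h^2/4$ non-zero entries. The distance between two centered univariate Gaussians tends to one as their variance ratio tends to zero or infinity. Projecting onto lines therefore gives a constant $\kappa$, depending only on $\eta$, such that

$$\kappa^{-1}\Sigma_n\preceq\Lambda_n\Lambda_n^T\preceq\kappa\Sigma_n.$$

Delete zero columns, and pass to a subsequence on which the number of columns and their supports $S_j$ are fixed. The columns of $A^T\Lambda_n$ are bounded. Along a further subsequence they converge to vectors $v_j\in R_{S_j}$ with

$$\kappa^{-1}C\preceq\sum_jv_jv_j^T\preceq\kappa C.$$

The $v_j$ thus lie in $U$ and span it. At least $q$ of them are non-zero, and each of those has $|S_j|\ge h-q+1$. So $\Lambda_n$ has at least $q(h-q+1)>h^2/4$ non-zero entries, a contradiction. ∎

**Proof of Theorem 12:** We use the following theorem of Averkov (2019): the cone of univariate polynomials of degree at most $2h-2$ that are non-negative on $\mathbb R$ has no representation with blocks of size less than $h$.

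Suppose the closure $\overline M$ of $M^+(G)$ has a representation with blocks of size $k$. Since $\overline M$ is a closed cone, we may homogenize the inequalities with one extra non-negative variable. Let $h=h(G)$, take $A$ as in (2), and define

$$\mathcal C=\{y\in\mathbb R^{2h-1}: H(y)=A^T\Sigma A\text{ for some }\Sigma\in\overline M\}.$$

Only linear equations have been added. Writing free variables as differences of non-negative ones, we get $\mathcal C=\pi(W\cap\mathcal K)$. Here $\pi$ is linear, $W$ is a subspace, and $\mathcal K$ is a product of positive semidefinite cones of order at most $k$.

Replace $\mathcal K$ by its smallest face containing $W\cap\mathcal K$, and work in the span of that face. The face is again such a product, hence self-dual, and $W$ now meets its interior. Conic duality gives

$$\mathcal C^*=\{f:\ \pi^Tf-v\in\mathcal K\text{ for some }v\in W^\perp\}.$$

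So $\mathcal C^*$ has a representation with blocks of size $k$.

Identify $f$ with the polynomial $\sum_if_iz^i$. By (2), the closure of $\mathcal C$ contains $(1,z,\dots,z^{2h-2})$ for every real $z$. Every member of $\mathcal C^*$ is therefore non-negative. Conversely, a non-negative $f$ is a sum of squares of polynomials with coefficient vectors $c_j\in\mathbb R^h$. Then $f^Ty=\sum_jc_j^TH(y)c_j\ge0$ on $\mathcal C$. Thus $\mathcal C^*$ is the cone in Averkov's theorem, and $k\ge h$. ∎

**Proof of Theorem 13:** Put $s=(1+1/L)/(\theta d)$. If $s\ge1$, then $(\theta d)^{L/4}\le e^{1/4}$ and the claim is trivial. Assume $s<1$.

We first recall the decomposition of Kela et al. (2020). Number the causes in (1), and form the martingale differences

$$\mathbb E[Y\mid Z_1,\dots,Z_j]-\mathbb E[Y\mid Z_1,\dots,Z_{j-1}].$$

These are uncorrelated. By independence of the causes, the $j$-th vanishes outside the children of $Z_j$. Hence $\mathrm{Cov}(Y)$ is a sum of positive semidefinite matrices, each supported on at most $k$ vertices.

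Define $M_{uv}=(-s)^{\mathrm{dist}(u,v)}$ when $\mathrm{dist}(u,v)\le L$, and $M_{uv}=0$ otherwise. Then

$$\mathrm{tr}\big(M\,\mathrm{Cov}(Y)\big)=m(1-s\theta d)=-m/L. \tag{7}$$

Put $n=k^2L$ and $\beta=2Ln^2s^L$. Suppose that $\beta<1/L$, which implies $ns^L<1/2$. We will show that every principal submatrix $M_S$ with $|S|\le k$ satisfies $M_S\succeq-\beta I$.

By the girth assumption, two vertices are joined by at most one non-backtracking walk of length at most $L$. Let $G_S$ consist of $S$ and all such walks between its vertices. It has at most $n$ vertices. Let $N_\ell$ be the symmetric matrix counting non-backtracking walks of length $\ell$ in $G_S$. Then $M_S$ is the restriction to $S$ of $\sum_{\ell\le L}(-s)^\ell N_\ell$.

A non-backtracking walk from a given vertex is determined by its positions at times $L,2L,\dots$ and its endpoint. The row sums of $N_\ell$, and hence its operator norm, are therefore at most $n^{\lceil\ell/L\rceil}$. It follows that

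$$\sum_{\ell>L}s^\ell\|N_\ell\|\le\sum_{j\ge1}L\,s^{jL}n^{j+1}\le\beta. \tag{8}$$

In particular, $N(x)=\sum_{\ell\ge0}x^\ell N_\ell$ is continuous on $[-s,s]$.

Let $D$ be the diagonal matrix of degrees in $G_S$. Counting walks by their first step gives $N_2=N_1^2-D$ and $N_{\ell+1}=N_1N_\ell-(D-I)N_{\ell-1}$ for $\ell\ge2$. These yield the identity underlying the Ihara–Bass formula:

$$\big(I-xN_1+x^2(D-I)\big)N(x)=(1-x^2)I.$$

So $N(x)$ is non-singular on $[-s,s]$. Since $N(0)=I$, it is positive definite throughout that interval. Taking $x=-s$ and using (8) gives $M_S\succeq-\beta I$.

The decomposition of $\mathrm{Cov}(Y)$ now implies $\mathrm{tr}(M\,\mathrm{Cov}(Y))\ge-\beta m>-m/L$, contradicting (7). Hence $\beta\ge1/L$. Since $s^L\le e(\theta d)^{-L}$, we obtain $k^4\ge(\theta d)^L/(2eL^4)$, and the claim follows. ∎
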